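# Bernoulli bandits with covariates: how the optimal arm depends on the horizon

Claude

*Autonomous unpublished manuscript*

AMS subject classifications. Primary 62L05; Secondary 62L15.

Keywords and phrases: One-armed bandits, finite horizon, break-even values, value of information, logistic link.

## SUMMARY

In a one-armed Bernoulli bandit without covariates, an unknown arm that is worth trying at one horizon is worth trying at every longer horizon. We determine what remains of this principle in Clayton's Bayesian model, where a covariate shifts the log odds of success on both arms. For a fixed current covariate, Clayton showed that the principle holds when the shorter horizon is 1. We prove that it also holds when the shorter horizon is 2, and that it extends no further. For each $N$, every subset of $\{3,\dots,N\}$ is the set of horizons $n\le N$ at which the unknown arm is optimal in some bandit with a two-point prior. In fact, the break-even covariate values for horizons $3,\dots,N$ can reproduce any given sequence, up to location and scale. With a Cauchy link in place of the logistic, every subset of $\{2,\dots,N\}$ occurs. Finally, we give a logistic example, in which all subjects but the first share one covariate value, whose optimal first arm changes infinitely often with the horizon.

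## 1. Introduction

Suppose that $n$ subjects are to be treated in turn, each with a new treatment or an established one. Trying the new treatment yields information that benefits those who come later, so one expects it to be easier to justify when $n$ is large. For exchangeable subjects this is correct: if the new treatment is optimal initially at horizon $n$, it is also optimal at horizon $n+1$. (See Bradt, Johnson and Karlin, 1956, and Berry and Fristedt, 1985.) We ask how much of this survives in the covariate model of Clayton (1987; see also Clayton, 1989).

In that model a subject with covariate $s$ has success probability
$$\rho(s)=F(\alpha+s)\ \text{ on arm 1},\qquad \lambda(s)=F(c+s)\ \text{ on arm 2}.$$
The constant $c$ is known, and $\alpha$ has prior distribution $R$. The link $F$ is a continuous, strictly increasing distribution function. Unless we say otherwise it is Clayton's logistic link, $F(x)=e^x/(1+e^x)$. Future covariates are i.i.d. with known distribution $G$, independently of $\alpha$, and each is revealed just before its subject is treated. Responses are independent given $\alpha$ and the covariates. A strategy is optimal if it maximizes the expected number of successes.

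Suppose that $n$ subjects remain and that the first has covariate $s$. Let $\Delta_n(s)$ be the worth of starting with arm 1 minus the worth of starting with arm 2, with optimal continuation in both cases. Like Clayton, we regard $\Delta_n$ as defined for every real $s$. We call a real number $\Sigma_n$ a *break-even value* if $\Delta_n$ is positive to its left and negative to its right.

It is convenient not to normalize posterior distributions. Put $q(s)=1-\rho(s)$ and $\delta(s)=\rho(s)-\lambda(s)$; these are functions of $\alpha$. For a finite measure $\mu$ on $\alpha$, write $\mu[f]=\int f\,d\mu$. Let $\sigma_s\mu$ and $\phi_s\mu$ be the measures with densities $\rho(s)$ and $q(s)$ with respect to $\mu$. Let $V_k(\mu)$ be the largest $\mu$-integrated expected gain, relative to always pulling arm 2, for $k$ subjects whose covariates have not yet been seen. Then $V_0=0$ and
$$V_k(\mu)=\int\max\{V_{k-1}(\mu),\ \mu[\delta(t)]+V_{k-1}(\sigma_t\mu)+V_{k-1}(\phi_t\mu)\}\,dG(t).\tag{1.1}$$
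Moreover $\Delta_1(s)=R[\delta(s)]$, and
$$\Delta_{k+1}(s)=\Delta_1(s)+I_k(s),\qquad I_k(s)=V_k(\sigma_sR)+V_k(\phi_sR)-V_k(R).\tag{1.2}$$
Being a supremum of linear functionals, $V_k$ is positively homogeneous and subadditive. Hence $I_k\ge0$, and for every link
$$\Delta_n(s)\ge\Delta_1(s).\tag{1.3}$$

Inequality (1.3) is Theorem 3.3 of Clayton (1987). His Theorem 2.1 compares two arbitrary horizons, but under a hypothesis on all covariate values at once: if arm 2 is uniquely optimal at horizon $n$ for every $s$, then it is optimal at all shorter horizons. The natural improvement of both results would be that, for each fixed $s$, the set
$$H_N(s)=\{n\le N:\Delta_n(s)>0\}$$
is a final segment of $\{1,\dots,N\}$. That would leave at most $N+1$ possibilities. We shall see that there are exactly $2^{N-2}+2$, and we shall list them.

Most other work on bandits with covariates concerns approximate optimality. Woodroofe (1979) and Sarkar (1991) gave models in which the myopic rule is asymptotically optimal. Goldenshluger and Zeevi (2009) and Perchet and Rigollet (2013) obtained rates for the regret. Such results do not determine the exactly optimal first pull. Nishihara, Lopez-Paz and Bottou (2015) observed that the best arm can depend on the horizon when the objective is an extreme observation, but that happens even when there is nothing to learn. To our knowledge, (1.3) has not previously been improved for Clayton's model. Clayton also conjectured that $\Sigma_n$ always exists. We make no use of that conjecture, and we verify existence directly where we need it.

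In Section 2 we extend (1.3) by one horizon. In Section 3 we construct bandits with prescribed break-even values and characterize the sets $H_N(s)$. Section 4 treats the Cauchy link and an example with unbounded horizon.

## 2. Comparison with the two-stage bandit

Selecting subjects according to their responses changes only the intercept of a logistic model. This fact is familiar from case-control sampling (Prentice and Pyke, 1979), and the same rejection step underlies the two-coin algorithm described by Gonçalves, Łatuszyński and Roberts (2017). We use it to let an observation taken at $s$ stand in for one at $t$.

**Lemma 2.1:** Given $s$ and $t$, let $a_1=\min\{1,e^{t-s}\}$, $a_0=\min\{1,e^{s-t}\}$ and $A=a_1\rho(s)+a_0q(s)$. Then
$$A\rho(t)=a_1\rho(s),\qquad Aq(t)=a_0q(s),\qquad A\delta(t)=\kappa\,\delta(s),$$
where $\kappa\in(0,1]$ does not depend on $\alpha$.

**Proof:** The first two identities hold because $a_1\rho(s)/(a_0q(s))=e^{\alpha+t}$. Let $A_c$ be the value of $A$ at $\alpha=c$. Then $\lambda(t)=a_1\lambda(s)/A_c$ and $1-\lambda(t)=a_0(1-\lambda(s))/A_c$. Since $\delta=\rho(1-\lambda)-q\lambda$, the third identity follows with $\kappa=a_0a_1/A_c$. Finally, $A_c\ge\min\{a_0,a_1\}=a_0a_1$. ////

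Write $x^+=\max\{x,0\}$.

**Theorem 2.1:** For the logistic link, for all $R,G,c,s$, and for all $n\ge2$,
$$\Delta_n(s)\ge\Delta_2(s)-\Delta_1(s)^+ .$$

**Proof:** Write $V=V_{n-2}$, $\mu_1=\sigma_sR$ and $\mu_0=\phi_sR$. Fix the covariate $t$ of the second subject, and put
$$Q(\mu)=\mu[\delta(t)]+V(\sigma_t\mu)+V(\phi_t\mu),\qquad T(\mu)=\max\{V(\mu),Q(\mu)\}.$$
Both $Q$ and $T$ are positively homogeneous and subadditive, and
$$T(\mu)\ge V(\mu)+\mu[\delta(t)]^+.\tag{2.1}$$
With $d_i=\mu_i[\delta(t)]$, let
$$D=T(\mu_1)+T(\mu_0)-T(R),\qquad J=d_1^++d_0^+-(d_1+d_0)^+.$$
By (1.1), $I_{n-1}(s)=\int D\,dG(t)$ and $I_1(s)=\int J\,dG(t)$. So it is enough to prove that $D\ge J-\Delta_1(s)^+$.

Since $D\ge0$, we may assume that $J>0$, so that $d_0$ and $d_1$ have strictly opposite signs. The functions $\rho(s)$ and $\delta(t)$ both increase with $\alpha$, and so they have nonnegative covariance under $R$. Thus $d_1/\mu_1[1]\ge d_0/\mu_0[1]$. It follows that $d_0<0<d_1$ and $J=\min\{d_1,-d_0\}$.

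If $T(R)=V(R)$, then (2.1) and the subadditivity of $V$ give $D\ge d_1\ge J$.

Suppose instead that $T(R)=Q(R)$. Let $\nu=a_1\mu_1+a_0\mu_0$, which has density $A$ with respect to $R$. By Lemma 2.1, $\sigma_t\nu=a_1\mu_1$ and $\phi_t\nu=a_0\mu_0$. Hence, using (2.1),
$$Q(\nu)=a_1[d_1+V(\mu_1)]+a_0[d_0+V(\mu_0)]\le a_1T(\mu_1)+a_0T(\mu_0)+a_0d_0.$$
Now $R=\nu+(1-a_1)\mu_1+(1-a_0)\mu_0$. Subadditivity of $Q$ therefore gives $Q(R)\le T(\mu_1)+T(\mu_0)+a_0d_0$; that is,
$$D\ge-a_0d_0 .$$
If $t\le s$, then $a_0=1$ and $D\ge-d_0\ge J$. If $t>s$, then $a_1=1$, and the last identity of Lemma 2.1 gives
$$d_1+a_0d_0=\nu[\delta(t)]=\kappa\Delta_1(s)\le\Delta_1(s)^+.$$
In that case $D\ge d_1-\Delta_1(s)^+\ge J-\Delta_1(s)^+$. ////

**Corollary 2.1:** For the logistic link, if arm 1 is optimal at covariate $s$ for horizon 2, then it is optimal at $s$ for every horizon $n\ge2$. The same holds with "uniquely optimal" in place of "optimal".

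**Proof:** Use (1.3) if $\Delta_1(s)>0$, and Theorem 2.1 otherwise. ////

## 3. The sequence of break-even values

Whenever the break-even values exist, (1.3) and Corollary 2.1 give $\Sigma_1\le\Sigma_2\le\Sigma_n$ for $n\ge2$. Our main result is that the later values can fall in any order at all.

**Theorem 3.1:** Take the logistic link and $c=0$. Let $N\ge4$, and let $b_3,\dots,b_N$ be real numbers. There exist a two-point prior $R$ and a distribution $G$ on at most $N-2$ points such that:

(i) the break-even values $\Sigma_1,\dots,\Sigma_N$ exist;

(ii) $\Sigma_1<\Sigma_2<\Sigma_n$ for $3\le n\le N$;

(iii) for some real $x$ and some $\eta>0$, $\ \Sigma_n=x+\eta b_n$ for $3\le n\le N$.

The construction balances two effects of a failure at the current subject. If arm 1 is inferior, the failure saves the cost of discovering this later. If arm 1 is superior, the failure causes it to be abandoned, at a cost that grows linearly with the horizon. We use one rare covariate value for each horizon to make the saving rise by a chosen amount at that horizon alone.

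We first give two lemmas on two-point priors, valid for any link. Let $c=0$, and let $w=(w_0,w_1)$ denote a measure with positive masses at $\alpha_0<0<\alpha_1$. Its *odds* are $w_1/w_0$. Using $w$ as a prior without normalization only multiplies every $\Delta_n$ by $w_0+w_1$. A subscript $i$ on $\rho$, $q$, $P$ or $E$ means that $\alpha=\alpha_i$. Put
$$g_0=\lambda-\rho_0,\qquad g_1=\rho_1-\lambda .$$
For a nonrandomized $k$-stage strategy $\tau$, let $L_0(\tau)$ be the $E_0$-expected sum of $g_0$ over the subjects given arm 1. Let $L_1(\tau)$ be the $E_1$-expected sum of $g_1$ over the subjects given arm 2. The minimal regret is
$$r_k(w)=\min_\tau\{w_0L_0(\tau)+w_1L_1(\tau)\}=kw_1\int g_1\,dG-V_k(w).$$
Thus, for the prior $w$,
$$I_k(s)=r_k(w)-r_k(\sigma_sw)-r_k(\phi_sw).\tag{3.1}$$

**Lemma 3.1:** (i) $I_k(s)\le[\rho_1(s)-\rho_0(s)]\,r_k(w)$.

(ii) Let $\tau$ and $\tau'$ be optimal for $w$ and $\sigma_sw$ respectively, and put $\ell=w_0q_0(s)L_0+w_1q_1(s)L_1$. Then
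$$\ell(\tau)\le r_k(w)-r_k(\sigma_sw)\le\ell(\tau').$$

**Proof:** The function $r_k$ is homogeneous and nondecreasing in each mass. So $r_k(\sigma_sw)\ge\rho_0(s)r_k(w)$ and $r_k(\phi_sw)\ge q_1(s)r_k(w)$, which proves (i). For (ii), bound $r_k(\sigma_sw)$ from above by using $\tau$, and bound $r_k(w)$ from above by using $\tau'$. ////

**Lemma 3.2:** Suppose that the odds are $z$ and that $m$ subjects remain, counting the current one.

(i) At covariate $u$, arm 1 is uniquely optimal if $zg_1(u)>g_0(u)$, and arm 2 is uniquely optimal if $mz<g_0(u)$.

(ii) Let $\alpha_0,\alpha_1,G$ and a covariate value $t$ depend on $\varepsilon$. Assume that $g_0\le g_0(t)$ on the support of $G$, and that as $\varepsilon\to0$,
$$G(\{t\})\to1,\quad \rho_0(t)\to0,\quad q_1(t)\to0,\quad \liminf g_1(t)>0.$$
Put $\zeta=zg_1(t)/g_0(t)$, and fix $m$ and $\theta>0$. For all small $\varepsilon$, at covariate $t$, arm 1 is uniquely optimal whenever $m\zeta\ge1+\theta$, and arm 2 is uniquely optimal whenever $m\zeta\le1-\theta$.

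**Proof:** Use the masses $(1,z)$. The first assertion of (i) follows from (1.3). For the second, starting with arm 1 incurs regret at least $g_0(u)$, while always pulling arm 2 incurs at most $mz$.

In (ii) we may assume by (i) that $\zeta\le1$, so that $z=O(g_0(t))$. We measure regret in units of $g_0(t)$.

Starting with arm 1 costs at least 1. If we then keep to arm 1 after a success, and keep to arm 2 after a failure, the cost is at most
$$1+m\rho_0(t)+mzq_1(t)/g_0(t)=1+o(1).$$

Always pulling arm 2 costs $m\zeta+o(1)$. Now take any strategy that starts with arm 2, and condition on all covariates being $t$, an event of probability $1-o(1)$. The strategy then either never pulls arm 1, or first pulls it at a predetermined stage. Its cost is therefore at least $(1-o(1))\min\{m\zeta,1+\zeta\}$. Since $m\zeta\ge1+\theta$ implies $\zeta>1/m$, both conclusions follow. ////

We now specify the bandit. Let $\gamma=1-1/(4N)$, let $\varepsilon>0$ be small, and let $p=(p_1,\dots,p_{N-3})\in[0,1]^{N-3}$. Take the logistic link and
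$$w=(1,\gamma),\quad e^{\alpha_0}=\tfrac12,\quad e^{\alpha_1}=\varepsilon^{-5},\quad e^{t}=\varepsilon^3,\quad e^{u_j}=(2j-1)\varepsilon^4.\tag{3.2}$$
The distribution $G$ gives mass $p_j\varepsilon^2$ to the *rare* value $u_j$, for $1\le j\le N-3$, and the remaining mass to $t$.

Define $s^*$ by $\rho_0(s^*)=\gamma$, so that $e^{s^*}=2\gamma/(1-\gamma)$. Let $K$ be a fixed compact interval, with $s^*$ in its interior, on which $|\gamma/\rho_0(s)-1|\le1/(8N)$. All estimates below are for fixed $N$ as $\varepsilon\to0$. They are uniform in $p$ and in $s\in K$. From (3.2),
$$\begin{aligned}
g_0(t)&=\tfrac12\varepsilon^3+O(\varepsilon^6),& q_1(t)&\sim\varepsilon^2,\\
g_0(u_j)&\sim(j-\tfrac12)\varepsilon^4,& q_1(u_j)&\sim\varepsilon/(2j-1).
\end{aligned}\tag{3.3}$$
On the support of $G$ we have $\rho_0=O(\varepsilon^3)$ and $g_1=1-O(\varepsilon)$. In particular, Lemma 3.2(ii) applies. On $K$ we have $q_1(s)=e^{-s}\varepsilon^5+O(\varepsilon^{10})$.

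**Lemma 3.3:** For $s\in K$ we have $I_1(s)=\frac12q_0(s)\varepsilon^3+O(\varepsilon^5)$, and for $2\le k\le N-1$,
$$I_k(s)=q_0(s)\Big[\varepsilon^3-\varepsilon^5\sum_{j\ge k-1}p_j\Big]-k\gamma e^{-s}\varepsilon^5+O(\varepsilon^6).\tag{3.4}$$

**Proof:** Let $k\ge2$, and let $\tau$ be an optimal $k$-stage strategy for either $w$ or $\sigma_sw$. For small $\varepsilon$, the initial odds $z$ satisfy $|z-1|\le1/(4N)$ in both cases. Let $S_1,\dots,S_k$ be the covariates, and let $M$ be the number of times that $\tau$ pulls arm 1 at covariate $t$.

We determine $M$ on the event that arm 1 yields no success and at most one covariate is rare. Under $\alpha_0$ this event has probability $1-O(\varepsilon^3)$. On it, each pull of arm 1 multiplies the odds by $q_1/q_0<1$, where $q_0=1-O(\varepsilon^3)$.

At stages 1 and 2 the odds are at least a constant multiple of $\varepsilon^2$. By Lemma 3.2(i), arm 1 is pulled at both stages. There are now two cases.

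*Case 1: $S_1=S_2=t$.* From stage 3 on, the odds are $O(\varepsilon^4)$. By Lemma 3.2(i), arm 1 is never again pulled at $t$. So $M=2$.

*Case 2: one of $S_1,S_2$ is $u_j$.* After stage 2 the odds are $(1+o(1))z\varepsilon^3/(2j-1)$, and hence
$$\zeta=(1+o(1))\,z/(j-\tfrac12).$$
For an integer $m\ge j$ we have $mz\ge j-\frac14$, and for $m\le j-1$ we have $mz\le j-\frac34$. By Lemma 3.2(ii), at these odds arm 1 is pulled at $t$ exactly when at least $j$ subjects remain. If $k-2<j$, it is not pulled again, and $M=1$. If $k-2\ge j$, it is pulled at stage 3. The odds then fall to $O(\varepsilon^5)$, so there are no further pulls and $M=2$.

Combining the cases,
$$E_0M=2-2\varepsilon^2\sum_{j\ge k-1}p_j+O(\varepsilon^3).$$
Pulls at rare covariates contribute $O(\varepsilon^2\cdot\varepsilon^4)$ to $L_0(\tau)$. Therefore
$$L_0(\tau)=g_0(t)E_0M+O(\varepsilon^6)=\varepsilon^3-\varepsilon^5\sum_{j\ge k-1}p_j+O(\varepsilon^6).$$
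Comparison with the strategy that always pulls arm 1 gives $zL_1(\tau)\le kg_0(t)$. So $q_1(s)L_1(\tau)=O(\varepsilon^8)$. These estimates hold for both strategies in Lemma 3.1(ii), and thus
$$r_k(w)-r_k(\sigma_sw)=q_0(s)\Big[\varepsilon^3-\varepsilon^5\sum_{j\ge k-1}p_j\Big]+O(\varepsilon^6).$$

The odds of $\phi_sw$ are $O(\varepsilon^5)$, whereas $g_0\ge\varepsilon^4/3$ on the support of $G$. By Lemma 3.2(i), arm 2 is optimal throughout for $\phi_sw$. Hence
$$r_k(\phi_sw)=k\gamma q_1(s)\int g_1\,dG=k\gamma e^{-s}\varepsilon^5+O(\varepsilon^6).$$
Now (3.1) gives (3.4). For $k=1$ the argument is the same, except that $L_0(\tau)=\int g_0\,dG=\frac12\varepsilon^3+O(\varepsilon^5)$. ////

**Proof of Theorem 3.1:** We first locate the roots of $\Delta_n$. For every real $s$, direct calculation gives
$$\frac{g_0(s)}{\rho_1(s)-\rho_0(s)}=\frac{\varepsilon^5+(1-\varepsilon^5)\lambda(s)}{2-\varepsilon^5}.$$
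Also $\Delta_1=\gamma(\rho_1-\rho_0)-(1+\gamma)g_0$, $\ \lambda(s^*)=2\gamma/(1+\gamma)$, and $r_k(w)\le kg_0(t)=O(\varepsilon^3)$. By Lemma 3.1(i), for $n\le N$,
$$\frac{\Delta_n(s)}{\rho_1(s)-\rho_0(s)}=\frac{1+\gamma}{2}\,[\lambda(s^*)-\lambda(s)]+O(\varepsilon^3),$$
uniformly on the whole real line. So there is a constant $C$ such that $\Delta_n(s)>0$ for $s\le s^*-C\varepsilon^3$, and $\Delta_n(s)<0$ for $s\ge s^*+C\varepsilon^3$. Let $U=[s^*-C\varepsilon^3,s^*+C\varepsilon^3]$. For small $\varepsilon$ we have $U\subset K$.

Every $k$-stage strategy has $L_0=O(\varepsilon^3)$ and $L_1\le k$. On $K$ the derivatives of $\rho_0$ and $\rho_1$ are $O(1)$ and $O(\varepsilon^5)$ respectively. Hence $r_k(\sigma_sw)$ and $r_k(\phi_sw)$ are minima of functions of $s$ with a common Lipschitz constant $O(\varepsilon^3)$. By (3.1), $I_k$ has Lipschitz constant $O(\varepsilon^3)$ on $K$.

On the other hand,
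$$\Delta_1(s)=[\gamma-\rho_0(s)][1-\lambda(s)]-\gamma q_1(s).$$
Its derivative on $U$ is $-\beta+o(1)$, where $\beta=\gamma(1-\gamma)(1-\lambda(s^*))>0$. By (1.2), every difference quotient of $\Delta_n$ on $U$ equals $-\beta+o(1)$. This proves (i), and it shows that for $m,n\le N$,
$$\Sigma_n-\Sigma_m=\frac{\Delta_n(\Sigma_m)-\Delta_m(\Sigma_m)}{\beta+o(1)}.\tag{3.5}$$
By (1.1), $\Delta_n$ is jointly continuous in $s$ and $p$. Its unique root $\Sigma_n\in U$ is therefore continuous in $p$.

By Lemma 3.3, both $\Delta_2-\Delta_1$ and $\Delta_n-\Delta_2$, for $3\le n\le N$, equal $\frac12q_0(s)\varepsilon^3+O(\varepsilon^5)$ on $K$. With (3.5), this proves (ii).

For (iii), let $1\le j\le N-3$. By (3.4),
$$\Delta_{j+3}(s)-\Delta_{j+2}(s)=\varepsilon^5[q_0(s)p_j-\gamma e^{-s}]+O(\varepsilon^6).$$
Now $q_0(s^*)=1-\gamma$ and $\gamma e^{-s^*}=(1-\gamma)/2$. So (3.5) gives
$$Y_j(p):=\frac{\beta\,(\Sigma_{j+3}-\Sigma_{j+2})}{(1-\gamma)\varepsilon^5}=p_j-\tfrac12+o(1),$$
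uniformly in $p$. Choose $\theta>0$ so that the numbers $v_j=\theta(b_{j+3}-b_{j+2})$ all lie in $[-\frac14,\frac14]$. For small $\varepsilon$, the continuous map $p\mapsto p-Y(p)+v$ takes $[0,1]^{N-3}$ into itself. By Brouwer's theorem it has a fixed point, and there $Y(p)=v$. This gives (iii) with $\eta=\theta(1-\gamma)\varepsilon^5/\beta$. ////

**Corollary 3.1:** Let $N\ge4$. A set $H\subset\{1,\dots,N\}$ equals $H_N(s)$ for some logistic bandit and some $s$ if and only if
$$H=\{1,\dots,N\},\qquad H=\{2,\dots,N\},\qquad\text{or}\qquad H\subset\{3,\dots,N\}.$$
Each such set occurs with a two-point prior, with $G$ finitely supported, with $s$ in the support of $G$, and with $\Delta_n(s)\ne0$ for all $n\le N$.

**Proof:** Necessity follows from (1.3) and Corollary 2.1. For the first two sets, take any bandit from Theorem 3.1, and choose $s<\Sigma_1$ or $\Sigma_1<s<\Sigma_2$. For $H\subset\{3,\dots,N\}$, let $b_n$ be the indicator of $n\in H$. There is then an $s>\Sigma_2$ with $s<\Sigma_n$ for $n\in H$ and $s>\Sigma_n$ for all other $n\le N$. Finally, by (1.1), $\Delta_n(s)$ is continuous in $G$ with respect to total variation. So moving a small enough mass to $s$ changes none of the $N$ signs. ////

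**Remark:** For example, up to any given $N$, the new treatment can be optimal for the first subject exactly when the number of subjects is an odd prime. The corollaries also bear on rules that approximate a long horizon by a short one. If looking one or two subjects ahead leads to arm 1, that choice is optimal at every longer horizon. Looking $m$ subjects ahead gives no such guarantee for any $m\ge3$.

## 4. Additional Comments

Inequality (1.3) holds for every link, but the proof of Theorem 2.1 used the logistic form. The next result shows that, for a general link, (1.3) is the only restriction on $H_N(s)$.

**Theorem 4.1:** Let $F(x)=\frac12+\pi^{-1}\arctan x$, $c=0$ and $N\ge3$. For every $H\subset\{2,\dots,N\}$ there exist a two-point prior, a finitely supported $G$, and a covariate $s$ such that $\Delta_n(s)>0$ for $n\in H$ and $\Delta_n(s)<0$ for all other $n\le N$.

**Proof:** Let $b_n=1$ for $n\in H$ and $b_n=-1$ otherwise. For $1\le j\le N-2$ put $p_j=\frac12+\frac14(b_{j+2}-b_{j+1})\in[0,1]$. With $y=1/(4N)$ and $\gamma=1-y$, take
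$$\alpha_0=-\varepsilon^{-2},\qquad\alpha_1=\varepsilon^{-3},\qquad w=(1,\ \tfrac12\pi y\,\xi\,\varepsilon^{-2}),$$
$$t=0,\qquad u_j=-\varepsilon^{-3}+\tfrac12y(j-\tfrac12)\varepsilon^{-2},\qquad s=\varepsilon^{-2}+F^{-1}(\gamma).$$
Let $G$ give mass $p_j\varepsilon$ to $u_j$ and the rest to $t$. The parameter $\xi$ ranges over a closed interval centered at 1, so short that $\xi$ and $\xi/\gamma$ are both within $1/(3N)$ of 1. Our estimates are uniform in $\xi$.

Since $F(-x)=1-F(x)\sim1/(\pi x)$ as $x\to\infty$, we have
$$g_0(t)=\tfrac12-O(\varepsilon^2),\quad g_1(t)\to\tfrac12,\quad g_0(u_j)=O(\varepsilon^3),\quad g_1(u_j)\to1,$$
$$w_1q_1(t)\sim w_1q_1(s)\sim\tfrac12y\xi\varepsilon,\qquad w_1q_1(u_j)\to\xi/(j-\tfrac12).$$
Also $\rho_0=O(\varepsilon^2)$ on the support of $G$, $\ q_0(s)=y$, and $\Delta_1(s)\to\frac12y\xi-y$. Lemma 3.2(ii) again applies.

Let $1\le k\le N-1$, and let $\tau$ be an optimal $k$-stage strategy for $w$ or for $\sigma_sw$. Put $\xi'=\xi$ or $\xi'=\xi/\gamma$ accordingly. Define $M$ as in Lemma 3.3. Consider again the event that arm 1 yields no success and at most one covariate is rare. Its probability under $\alpha_0$ is now $1-O(\varepsilon^2)$.

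By Lemma 3.2(i), arm 1 is pulled at stage 1. After any failure at $t$ the odds are $O(\varepsilon)$, and arm 1 is not pulled at $t$ again. So $M=1$ if $S_1=t$. If $S_1=u_j$, then after stage 1 we have $\zeta=(1+o(1))\xi'/(j-\frac12)$. By Lemma 3.2(ii), $M=1$ if $k-1\ge j$, and $M=0$ otherwise. Hence
$$L_0(\tau)=\tfrac12-\tfrac12\varepsilon\sum_{j\ge k}p_j+O(\varepsilon^2).$$
Comparison with always pulling arm 1 gives $L_1(\tau)=O(\varepsilon^2)$.

For $\phi_sw$, always pulling arm 2 incurs regret $\frac14ky\xi\varepsilon+o(\varepsilon)$. This is also a lower bound. Indeed, with probability $1-O(\varepsilon)$ all covariates are $t$, and given that event a strategy either never pulls arm 1 or incurs regret at least $yg_0(t)$. By (3.1) and Lemma 3.1(ii),
$$\Delta_{k+1}(s)=\Delta_1(s)+\tfrac12y-\tfrac12y\varepsilon\Big[\sum_{j\ge k}p_j+\tfrac12k\xi\Big]+o(\varepsilon).\tag{4.1}$$

In particular $\Delta_2(s)=\frac12y(\xi-1)+o(1)$. By the intermediate value theorem, for small $\varepsilon$ we can choose $\xi$ so that $\Delta_2(s)=y\varepsilon b_2/8$, and then $\xi\to1$. For $1\le j\le N-2$, (4.1) now gives
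$$\Delta_{j+2}(s)-\Delta_{j+1}(s)=\tfrac12y\varepsilon(p_j-\tfrac12)+o(\varepsilon)=\tfrac18y\varepsilon(b_{j+2}-b_{j+1})+o(\varepsilon).$$
Thus $\Delta_n(s)=y\varepsilon b_n/8+o(\varepsilon)$ for $2\le n\le N$, while $\Delta_1(s)\to-y/2$. ////

The bandits constructed so far depend on $N$, and they involve extreme parameters and small differences in worth. We return to the logistic link to show that, in a single bandit with moderate parameters, the optimal arm need never settle down. In this example the first subject's covariate lies outside the support of $G$.

**Example 4.1:** Let $c=0$, $P(\alpha=-\log3)=\frac34$ and $P(\alpha=\log3)=\frac14$. Let $G$ be degenerate at 0, and let $s=\log3$. We show that, as $i\to\infty$,
$$\Delta_{3^i+1}(s)\to\tfrac3{40},\qquad\Delta_{5\cdot3^i+1}(s)\to-\tfrac1{40}.\tag{4.2}$$

For $z>0$ let $h(z)=\min_{j\in\mathbb Z}\{j/2+3^{-j}z\}$. Then $h(3z)=h(z)+\frac12$, and $h(z)=z$ on $[\frac14,\frac34]$. In particular, $h$ is uniformly continuous as a function of $\log z$. We claim that, for any fixed positive masses $w$ at $\mp\log 3$,
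$$r_k(w)=w_0\,h\Big(\frac{kw_1}{4w_0}\Big)+o(1)\qquad(k\to\infty).\tag{4.3}$$

At covariate 0 we have $\rho_0=\frac14$, $\rho_1=\frac34$ and $g_0=g_1=\frac14$. For $j\ge0$, consider pulling arm 1 until failures exceed successes by $j$, and arm 2 thereafter. Under $\alpha_0$ this uses at most $2j$ pulls of arm 1 on average. Under $\alpha_1$ it abandons arm 1 with probability at most $3^{-j}$. Its regret is therefore at most $w_0j/2+3^{-j}kw_1/4$. For large $k$ the minimizing integer $j$ is nonnegative, and the upper bound in (4.3) follows.

For the lower bound we use the stopping theorem of Bradt, Johnson and Karlin (1956). With a constant covariate, some optimal strategy pulls arm 1 up to a stopping time $M\le k$ and arm 2 afterwards. Then
$$r_k(w)=\tfrac14w_0E_0M+\tfrac14w_1E_1(k-M),$$
and the upper bound gives $E_0M=O(\log k)$. Let $m=\lfloor\sqrt k\rfloor$, and for positive masses $v$ put
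$$f(v)=v_0\,h\Big(\frac{(k-m)v_1}{4v_0}\Big).$$
A pull of arm 1 multiplies the odds by 3 or by $\frac13$. So $h(3z)=h(z)+\frac12$ gives
$$f(v)=\tfrac14v_0+f(\sigma_0v)+f(\phi_0v).$$
Iterating this identity up to time $\min\{M,m\}$, we obtain
$$f(w)=\tfrac14w_0E_0\min\{M,m\}+\sum f(v),$$
where the sum is over the unnormalized posteriors of the terminal histories. For histories with $M\le m$, bound $f(v)$ by taking $j=0$ in the definition of $h$. For the others, take $j=\lceil2\log_3k\rceil$. This gives
$$f(w)\le\tfrac14w_0E_0M+\tfrac14w_1(k-m)P_1(M\le m)+O(\log k)\,P_0(M>m)+O(1/k).$$
The first two terms sum to at most $r_k(w)$. The third is $O(k^{-1/2}\log^2k)$ by Markov's inequality. Since $(k-m)/k\to1$, (4.3) follows.

At $s=\log3$ we have $\rho_0=\frac12$, $\lambda=\frac34$ and $\rho_1=\frac9{10}$, so that $\Delta_1(s)=-\frac3{20}$. Put $z=k/12$. By (1.2), (3.1) and (4.3),
$$\begin{aligned}\Delta_{k+1}(s)&=-\tfrac3{20}+\tfrac34\big[h(z)-\tfrac12h(9z/5)-\tfrac12h(z/5)\big]+o(1)\\&=-\tfrac3{20}+\tfrac34\big[h(z)-h(3z/5)\big]+o(1).\end{aligned}$$
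The last bracket is unchanged when $z$ is tripled. It equals $\frac3{10}$ at $z=\frac34$ and $\frac16$ at $z=\frac5{12}$. This proves (4.2). ////

Two questions remain. Corollary 3.1 describes every finite initial segment of the set $\{n:\Delta_n(s)>0\}$, but we have not characterized the infinite sets that can occur. Nor do we know which links other than the logistic satisfy Corollary 2.1; the probit link is the natural case to decide.
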